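\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Of}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}

\title{Matching the Best Item Pricing Is Faster Than Finding It}
\author{Claude}
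\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomially many samples determine a near-optimal item pricing. When a
buyer's values for $k$ items are correlated, however, the known ways of
turning samples into a truthful auction with that revenue take time
exponential in $k$. We give an algorithm that runs in time
$2^{O(k^{1/3}\log^2(k/\eps))}$ and, for every distribution over unit-demand
valuations in $[0,1]^k$, learns an exactly truthful lottery auction whose
revenue is within $\eps$ of the best item pricing. Lotteries are essential:
under Gap-ETH, no learner that outputs an item pricing runs in time
$2^{o(k)}$. The algorithm comes from a general framework. Whenever a buyer's
utility thresholds under a menu are approximately linear in a given set of
features, a semidefinite program of size polynomial in the number of features
learns a truthful auction that competes with that menu. The framework also
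gives subexponential time for arbitrary valuations over bundles of bounded
size, polynomial time at fixed accuracy for weakly dependent values, and
guarantees for many buyers.
\end{abstract}

\section{Introduction}

A seller who designs an auction from data needs enough samples to tell good
auctions from bad ones, and she needs enough time to find a good one. For
simple multi-item auctions the first requirement is well understood.
Morgenstern and Roughgarden~\cite{MR} showed that item pricings have
polynomial pseudo-dimension, so the best pricing on a polynomial-size sample is
nearly the best on the underlying distribution. This holds however a buyer's
values for different items are correlated.

Their theorem reduces learning to optimization, and for correlated values the
optimization problem is intractable. Finding a near-optimal pricing of $k$
items is NP-hard already for one unit-demand buyer~\cite{GHK}. The seller could
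instead offer lotteries, since the best lottery auction for a sample is the
solution of a linear program~\cite{BCKW}. But that auction overfits: the number
of samples needed to learn optimal lottery auctions is exponential in
$k$~\cite{DHN}. Thus item pricings generalize but are hard to optimize, while
lottery auctions are easy to optimize but do not generalize. Either way the
running time is exponential in $k$.

We construct a class of auctions between these two extremes, and use it to
answer the following question.

\begin{quote}
Given samples from an arbitrary distribution, can a seller learn \emph{some}
truthful auction that earns nearly as much as the best item pricing, in much
less time than it takes to find that pricing?
\end{quote}

\paragraph{Our Main Results}
The answer is yes. For a unit-demand buyer, time $2^{\tilde O(k^{1/3})}$
suffices, even for inverse-polynomial error. To our knowledge, no
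$2^{o(k)}$-time algorithm was known for small constant error. Under the Gap
Exponential Time Hypothesis (Gap-ETH), no such algorithm can output an item
pricing, or a random item pricing.

The difficulty is truthfulness. In classification, a learner who cannot
optimize over a class may fit a low-degree polynomial instead, and it does not
matter how the polynomial behaves on inputs that never occur. In an auction it
matters, because a buyer can report any valuation she likes. One underpriced
outcome, assigned to a valuation of probability zero, can destroy the revenue
from everybody else. Our main technical result, Theorem~\ref{thm:main},
overcomes this. It turns an average-case linear approximation of the buyer's
utility thresholds into a learning algorithm whose output is truthful on all
reports. The table lists the consequences. Here $\SRev$ is the revenue of the
best item pricing (sequential and nonanonymous, when there are $n$ buyers), and
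$\tilde O$ hides factors polylogarithmic in $nk/\eps$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Buyers & Revenue & Time and samples & Reference\\
\hline
One unit-demand buyer & $\SRev-\eps$ & $2^{\tilde O(k^{1/3})}$ & Theorem~\ref{thm:unit}\\
\quad with $\Lambda$-dependent values & $\SRev-\eps$ & $(k/\eps)^{O(\Lambda^2\log(1/\eps))}$ & Corollary~\ref{cor:weak}\\
One buyer who wants at most $d=O(1)$ items & $\SRev-\eps$ & $2^{\tilde O(k^{d/(d+1)})}$ & Corollary~\ref{cor:d}\\
$n$ independent unit-demand buyers & $\SRev-\eps$ & $2^{\tilde O(n+k^{1/3})}$ & Theorem~\ref{thm:many}\\
 & $\SRev/2-\eps$ & $2^{\tilde O(k^{1/3})}$ & Theorem~\ref{thm:many}\\
\hline
\end{tabular}
\end{center}

Appendix~\ref{sec:lower} proves the lower bound for learners that output item
pricings, and two further limits. First, the unit-demand problem contains
agnostic learning of disjunctions. So time polynomial in $k/\eps$ is ruled out
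by a standard assumption, and our exponent $1/3$ equals the best published
exponent for that special case~\cite{DKR}. We do not claim that it is optimal.
Second, some restriction on valuations is needed: for a gross-substitutes buyer
with unbounded demand, every learner makes $2^{\Omega(k)}$ queries.

The speedup has two costs. Our auctions are randomized, and truthfulness is for
risk-neutral buyers. Our worst-case sample sizes are subexponential, where
exhaustive search needs only polynomially many samples.

\subsection{Related Work}

Sample complexity bounds for multi-item auctions have been extended in many
directions~\cite{BSV,CD17,GW,BCD,TW}. Fast approximation algorithms for a
unit-demand buyer are known when her item values are
independent~\cite{CHK,CD11,BGPT}. For correlated values, strong
inapproximability results are known for item pricing~\cite{GHK,Briest,CLN}.
Briest, Chawla, Kleinberg and Weinberg~\cite{BCKW} observed that lotteries avoid
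this hardness when the distribution is listed explicitly.

The closest work is by Dughmi, Han and Nisan~\cite{DHN}, who study correlated
values in $[1,H]$ given by samples. They obtain an $O(\log H)$-approximation in
polynomial time and a $(1-\eps)$-approximation in time exponential in $k$, both
against the optimal auction. They also observe that an auction with a short
description generalizes, and ask whether a moderately larger menu can be fitted
efficiently so as to compete with the best small menu. We use their observation,
with a new way of describing auctions. Generic conversions of algorithms into
truthful mechanisms do not help here, since they can require exponentially many
queries even for one buyer~\cite{GLT}.

Our framework is an analog, for auctions, of the polynomial regression method of
Kalai, Klivans, Mansour and Servedio~\cite{KKMS}. Semidefinite relaxations have
served as hypothesis classes in prediction problems, for example in~\cite{HKS}.
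The approximations that we feed into the framework are adapted from known ones.
The Chebyshev approximation of OR is due to Nisan and Szegedy~\cite{NS}.
Diakonikolas, Kane and Ren~\cite{DKR} reached the exponent $1/3$ for
disjunctions by first guessing examples that eliminate variables; we combine
their idea with a sampling argument in the style of Clarkson~\cite{Clarkson}.
The exponent $d/(d+1)$ comes from quantum walks~\cite{Ambainis,Szegedy} (see
also~\cite{Sherstov}). Discounting prices to make revenue robust is an idea
attributed to Nisan~\cite{BBHM,CHK}. Our factor-two reduction for many buyers
uses the accounting of~\cite{FGL} and the median prices of~\cite{DKLRS}, which
Rubinstein and Singla~\cite{RS} showed how to replace by no-regret learning.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Mechanism Design Preliminaries}
There are $k\ge2$ items. A valuation is a monotone function
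$v:2^{[k]}\to[0,1]$ with $v(\emptyset)=0$, and utilities are quasilinear. The
valuation is \emph{$d$-demand} if every bundle has a subset of size at most $d$
with the same value. Complementarities are allowed. The case $d=1$ is
\emph{unit-demand}, and there we write $v_j=v(\{j\})$.

A single-buyer auction $\A$ maps a reported valuation to a random bundle and a
nonnegative payment. It is \emph{truthful} if reporting the true valuation
maximizes expected utility and makes it nonnegative. Its expected revenue on a
distribution $\D$ is $\Rev(\A,\D)\in[0,1]$. Under an \emph{item pricing}
$p\in[0,\infty]^k$ the buyer takes a bundle $B$ maximizing $v(B)-p(B)$, where
$p(B)=\sum_{j\in B}p_j$, and pays $\rev_p(v)=p(B)$. We break ties in the
seller's favor, which only strengthens the benchmark
\[\SRev(\D)=\sup_p\ \E_{v\sim\D}[\rev_p(v)].\]

\paragraph{Learning Theory Preliminaries}
A learner draws independent samples from $\D$ and reads them by value queries.
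Values are rational, and running times suppress a polynomial in their bit
length. For $\eps\in(0,1/2]$, a learner is \emph{$\eps$-competitive} for a family
of distributions if it outputs a truthful auction $\A$ and, for every $\D$ in the
family,
\[\E[\Rev(\A,\D)]\ge\SRev(\D)-\eps .\]
Our time bounds cover both learning $\A$ and running it, the latter in
expectation.

Since revenue lies in $[0,1]$, one run of such a learner earns at least
$\SRev(\D)-2\eps$ with probability at least $\eps$. Making
$O(\eps^{-1}\log(1/\delta))$ runs and selecting the best on fresh samples gives
$\SRev(\D)-3\eps$ with probability $1-\delta$. For item values in $[1,H]$,
rescaling and using accuracy $\eps/H$ gives a multiplicative
$(1-\eps)$-approximation.

We use two standard facts. The first follows from Hoeffding's lemma. For the
second, take $Q(z)=T_g(z/(1-\gamma))/T_g(1/(1-\gamma))$, where $T_g$ is the
Chebyshev polynomial of degree $g$.

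\begin{fact}\label{fact:occam}
For $N$ fixed functions with values in $[0,1]$ and $m$ independent samples, the
largest deviation of an empirical mean from its true mean has expectation at
most $\sqrt{\ln(2N)/(2m)}$.
\end{fact}

\begin{fact}\label{fact:cheb}
For $\gamma,\zeta\in(0,1/2]$ there is a polynomial $Q$ of degree
$g=O(\gamma^{-1/2}\log(1/\zeta))$, with coefficients at most $5^g$ in absolute
value, such that $Q(1)=1$ and $|Q|\le\zeta$ on $[0,1-\gamma]$.
\end{fact}

For a symmetric matrix $X$ and a vector $z$ we write $X[z]=z^\top Xz$. The
positive semidefinite order is denoted $\preceq$.

\section{A Framework for Learning Auctions Via Semidefinite Menus}
\label{sec:framework}

Fix $\eta\le1/2$ with $1/\eta$ an integer. Let $\tau=\eta^2$ and
$\T=\{0,\tau,\dots,1-\tau\}$. An \emph{offer} $o=(B_o,\pi_o)$ consists of a
bundle and a price in $[0,1]$ that is a multiple of $\tau$. Fix a set $\Of$ of
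$K$ offers. A \emph{lottery} is a vector $x\in\R^{\Of}_{\ge0}$ with
$\sum_ox_o\le1$; it executes offer $o$ with probability $x_o$. A \emph{menu} is
a compact convex set $P$ of lotteries that contains $0$. We identify a set of
offers $L\subseteq\Of$ with the menu of all lotteries supported on $L$.

We first express revenue in terms of utilities. Define
\[
u_P(v)=\max_{x\in P}\sum_ox_o\big(v(B_o)-\pi_o\big),\qquad
u^+_P(v)=\max_{x\in P}\sum_ox_o\big(v(B_o)-(1-\eta)\pi_o\big),
\]
and let $G_P(v)=(u_P^+(v)-u_P(v))/\eta$. This measures how much the buyer gains
from a small discount, which is roughly how much she spends. Let $\A_P$ be the
auction that prices each $x\in P$ at
$(1-\eta)\,\pi\cdot x+\tau\|x\|_2^2$ and gives the buyer the lottery that is
best for her report. The quadratic term makes that lottery unique. The auction
is truthful because prices do not depend on the report and $0\in P$.

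\begin{lemma}\label{lem:discount}
In $\A_P$, a buyer with valuation $v$ pays at least $G_P(v)-2\eta$.
\end{lemma}

\begin{proof}
Let $x$ be her lottery. The quadratic term lies in $[0,\tau]$, so
\[u_P^+(v)-\tau\le\sum_ox_o\big(v(B_o)-(1-\eta)\pi_o\big)\le u_P(v)+\eta\,\pi\cdot x.\]
Hence $\pi\cdot x\ge G_P(v)-\eta$, and she pays at least $\pi\cdot x-\eta$.
\end{proof}

To maximize $G_P$ we want a family of menus in which $u^+_P$ is concave in the
parameters and $u_P$ has a linear upper bound. The upper bound will come from
the following notion of approximation. Let
\[S(v,t)=\{o\in\Of: v(B_o)-\pi_o>t\},\qquad y_L(v,t)=|S(v,t)\cap L|.\]
For $t\ge0$ we have $y_L(v,t)=0$ exactly when $u_L(v)\le t$.

\begin{definition}[Linearization error]\label{def:err}
A \emph{feature map} $\Psi$ assigns a vector $\Psi(v,t)\in\{0,1\}^a$ to every
valuation $v$ and every $t\in\T$. Given $\Psi$, an integer $b\ge1$ and a
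distribution $\D$, the \emph{linearization error} of $L\subseteq\Of$ is
\[
\err(L)=\min_{w\in[-2^b,2^b]^a}\ \E\Big[\big(1+y_L(v,t)\big)
\big(\langle w,\Psi(v,t)\rangle-\I[y_L(v,t)=0]\big)^2\Big],
\]
where $v\sim\D$ and $t$ is uniform in $\T$.
\end{definition}

\begin{example}
Suppose $y_L(v,t)\le r$ always, as when $L$ prices single items and each buyer
values at most $r$ of them. Take one feature $\I[I\subseteq S(v,t)]$ for each set
$I$ of at most $r$ offers, and let $w_I=(-1)^{|I|}\,\I[I\subseteq L]$. By
inclusion--exclusion, $\err(L)=0$. The features do not depend on $L$, and the
learner will never need to know $w$.
\end{example}

We can now state the main theorem of this section.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\Of$, $\eta$, $b$ and $\Psi$, uses
$\mathrm{poly}(K,a,b,1/\eta)$ samples, time and evaluations of $\Psi$, and
outputs a truthful auction $\A$ with the following guarantee. For every
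distribution $\D$ and every $L\subseteq\Of$,
\[\E[\Rev(\A,\D)]\ \ge\ \E_{v\sim\D}[G_L(v)]-9\eta-4\eta^{-3}\err(L).\]
The auction runs in expected time $\mathrm{poly}(K,a,b,1/\eta)$.
\end{theorem}

The auctions in the theorem have the following form.

\begin{definition}[Semidefinite menu]
Let $Z=(M,(M_o)_{o\in\Of})$ be a tuple of positive semidefinite matrices with
rows and columns indexed by $0,1,\dots,a$. The menu $P(Z)$ consists of the
lotteries $x$ for which there are symmetric matrices $(Y_o)_{o\in\Of}$ with
\[x_o=(Y_o)_{00},\qquad 0\preceq Y_o\preceq M_o,\qquad \sum_oY_o\preceq M.\]
\end{definition}

To interpret this, imagine a random set of offers $L$ with weight vector $w$.
Then $M$ is the second moment matrix of $(1,w)$, and $M_o$ is the part of $M$
that comes from the event $o\in L$. The matrix $Y_o$ is the part that comes from
the event that the buyer takes $o$. She can take only an available offer, and
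she takes at most one. A semidefinite menu keeps these two constraints and drops
the requirement that the matrices come from an actual distribution. Even so, a
single linear function of $Z$ limits what the buyer can obtain from \emph{any}
lottery on the menu.

\begin{lemma}\label{lem:key}
For $S\subseteq\Of$ and $\psi\in\R^a$, let
\[F_Z(S,\psi)=(1+\tau)\,M[(1,-\psi)]+(1+1/\tau)\sum_{o\in S}M_o[(0,\psi)].\]
Every $x\in P(Z)$ satisfies $\sum_{o\in S}x_o\le F_Z(S,\psi)$. Consequently, for
every $v$,
\[u_{P(Z)}(v)\le U_Z(v):=\tau\sum_{t\in\T}F_Z\big(S(v,t),\Psi(v,t)\big).\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{o\in S}Y_o$. Since $Y\succeq0$ and $(1,0)=(1,-\psi)+(0,\psi)$,
\[\sum_{o\in S}x_o=Y[(1,0)]\le(1+\tau)\,Y[(1,-\psi)]+(1+1/\tau)\,Y[(0,\psi)].\]
Use $Y\preceq M$ in the first term and $Y\preceq\sum_{o\in S}M_o$ in the second.
For the consequence, note that every $z\le1$ satisfies
$z\le\tau\,|\{t\in\T:z>t\}|$. Hence
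$\sum_ox_o(v(B_o)-\pi_o)\le\tau\sum_{t\in\T}\sum_{o\in S(v,t)}x_o$.
\end{proof}

The two lemmas show that $(u^+_{P(Z)}(v)-U_Z(v))/\eta-2\eta$ is a lower bound on
the payment of $v$, and this lower bound is concave in $Z$. The algorithm
maximizes its average over a sample. The bound is nearly tight at a rank-one
point built from $L$, so the maximum is large. The output has a short
description, so its revenue generalizes. The solution is never rounded to a
deterministic menu: the relaxation itself is what the seller offers. The full
proof is in Appendix~\ref{sec:omitted}.

\section{Consequences for Competing with Item Pricings}\label{sec:apps}

We first turn item pricings into sets of offers. Let
$\Gamma=\{0,\tau,\dots,2\}$. For a $d$-demand buyer, let $\Of$ consist of all
pairs $(B,\pi)$ with $1\le|B|\le d$ and $\pi\in\Gamma\cap[0,1]$. For
$q\in\Gamma^k$ let
\[L_q=\{(B,q(B)):1\le|B|\le d,\ q(B)\le1\}.\]

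\begin{lemma}\label{lem:grid}
For every item pricing $p$ there is a $q\in\Gamma^k$ such that
$G_{L_q}(v)\ge\rev_p(v)-d\eta$ for all $d$-demand $v$.
\end{lemma}

\begin{proof}
Let $q_j$ be $\min(p_j,2)$ rounded down to $\Gamma$, and let $u$ be the buyer's
utility under $p$. Every bundle in $L_q$ has $q(B)\ge p(B)-d\tau$, so
$u_{L_q}(v)\le u+d\tau$. The bundle she buys under $p$ has a subset $B$ of size
at most $d$ with the same value. By optimality it has the same price, so
$q(B)\le p(B)=\rev_p(v)\le1$. Thus
$u^+_{L_q}(v)\ge v(B)-(1-\eta)p(B)=u+\eta\,\rev_p(v)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives, for $p$ and $q$ as in the lemma,
\begin{equation}\label{eq:recipe}
\err(L_q)\le\eta^4\quad\Longrightarrow\quad
\E[\Rev(\A,\D)]\ge\E_{v\sim\D}[\rev_p(v)]-(13+d)\eta .
\end{equation}
What remains is to choose features, and incentives play no further part. Our
first application needs no assumption on the distribution. Proofs not given here
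are in Appendix~\ref{sec:omitted}.

\begin{corollary}\label{cor:d}
For every fixed $d$ there is an $\eps$-competitive learner for all distributions
over $d$-demand valuations that runs in time
$2^{O(k^{d/(d+1)}\log^2(k/\eps))}$.
\end{corollary}

The second uses the fact that linearization error is an average over $\D$. Call a
distribution over unit-demand valuations \emph{$\Lambda$-dependent} if, for every
item $j$ and Borel set $J$, almost surely
\[\Lambda^{-1}\Pr[v_j\in J]\le\Pr[v_j\in J\mid v_1,\dots,v_{j-1}]\le\Lambda\Pr[v_j\in J].\]
Independent values have $\Lambda=1$. A Markov random field of maximum weighted
degree $\Delta$ has $\Lambda=e^{O(\Delta)}$~\cite{CO}. The learner below is told
only $\Lambda$.

\begin{corollary}\label{cor:weak}
There is an $\eps$-competitive learner for $\Lambda$-dependent distributions that
runs in time $(k/\eps)^{O(\Lambda^2\log(1/\eps))}$.
\end{corollary}

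For an arbitrary unit-demand distribution, Corollary~\ref{cor:d} gives the
exponent $1/2$. We improve it by letting the features depend on the data.

\begin{theorem}\label{thm:unit}
There is an $\eps$-competitive learner for all distributions over unit-demand
valuations that runs in time $2^{O(k^{1/3}\log^2(k/\eps))}$.
\end{theorem}

\begin{proof}
Let $\eta=1/\lceil16/\eps\rceil$, so that $K=k(1/\tau+1)=\mathrm{poly}(k/\eps)$.
Set
\[r=\lceil k^{2/3}\rceil,\qquad h=\lceil2k/r\rceil,\qquad
\beta=\frac{\eta^4}{2(K+1)},\qquad
m_0=\Big\lceil\frac{K+\ln(1/\eta)}{\beta}\Big\rceil,\qquad
s=h\,(1+\lfloor\log_2m_0\rfloor).\]
Let $Q$ be the polynomial of Fact~\ref{fact:cheb} for $\gamma=1/r$ and
$\zeta=\sqrt\beta$, and let $g$ be its degree. Both $s$ and $g$ are
$O(k^{1/3}\log(k/\eps))$. The \emph{width} of a set of offers is the number of
distinct items in it.

\emph{The algorithm.} Draw $m_0$ samples. A \emph{candidate} is a set
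$C=\Of\setminus\bigcup_iS(v^i,t_i)$, where the union is over at most $s$ pairs,
each consisting of a sample $v^i$ and a level $t_i\in\T\cup\{1\}$. For each
candidate, run the algorithm of Theorem~\ref{thm:main} on fresh samples, with
$b=g$ and the features
\[\Psi_C(v,t)_I=\I\big[\,S(v,t)\cap C\text{ has width at most }r\text{ and contains }I\,\big],
\qquad I\subseteq\Of,\ |I|\le g.\]
Return the auction that does best on a further fresh sample. By
Fact~\ref{fact:occam}, a sample of size $\mathrm{poly}(k/\eps)$ makes the
expected loss from this selection at most $\eta$. There are
$(k/\eps)^{O(s)}$ candidates and at most $(K+1)^g$ features, which gives the
running time.

\emph{A good candidate exists.} Fix an item pricing $p$, and let $L=L_q$ be given
by Lemma~\ref{lem:grid}. It has at most one offer per item. Let $t(v)$ be the
least multiple of $\tau$ that is at least $u_L(v)$, and let $E(v)=S(v,t(v))$.
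This set is disjoint from $L$. Call $v$ \emph{wide} for $C\subseteq\Of$ if
$E(v)\cap C$ has width greater than $r$.

Start with $C=\Of$. While some of the $m_0$ samples are wide for $C$, draw
$v^1,\dots,v^h,v$ independently and uniformly from the wide ones. The offers for
item $j$ in a set $E(\cdot)$ are those priced below some threshold, so for each
$j$ these $h+1$ sets of offers are nested. By symmetry, the set for $v$ strictly
contains all the others with probability at most $1/(h+1)$. So
$E(v)\setminus\bigcup_iE(v^i)$ has expected width at most $k/(h+1)<r/2$, and its
width exceeds $r$ with probability at most $1/2$. Hence there is a choice of
$v^1,\dots,v^h$ for which deleting $\bigcup_iE(v^i)$ from $C$ at least halves the
number of wide samples. After at most $1+\lfloor\log_2m_0\rfloor$ rounds we reach
a candidate $C\supseteq L$ for which no sample is wide.

Now take a union bound over all subsets of $\Of$. Except with probability
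$2^Ke^{-\beta m_0}\le\eta$, every subset for which no sample is wide satisfies
$\Pr_{v\sim\D}[v\text{ is wide}]\le\beta$. Assume that this holds.

\emph{Its linearization error is small.} Write
$Q(1-y/r)=\sum_{i\le\min(g,r)}c_i\binom yi$ for $y\in\{0,\dots,r\}$, and set the
other $c_i$ to zero. Each $c_i$ is an $i$th finite difference of numbers in
$[-1,1]$, so $|c_i|\le2^g$. Let $w_I=c_{|I|}\,\I[I\subseteq L]$. Fix $(v,t)$ and
let $y=y_L(v,t)$, which equals $|S(v,t)\cap C\cap L|$.

If $S(v,t)\cap C$ has width at most $r$, then $y\le r$ and
$\langle w,\Psi_C(v,t)\rangle=Q(1-y/r)$. This is within $\zeta$ of $\I[y=0]$.
Otherwise $\langle w,\Psi_C(v,t)\rangle=0$, which is correct unless $y=0$. But
$y=0$ implies $t\ge t(v)$, hence $S(v,t)\subseteq E(v)$, and so $v$ is wide.
Therefore $\err(L)\le(1+K)(\zeta^2+\beta)=\eta^4$.

By~\eqref{eq:recipe}, the auction learned for $C$ has expected revenue at least
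$\E[\rev_p(v)]-14\eta$. The failure event and the final selection cost at most
$\eta$ each. Since $16\eta\le\eps$ and $p$ was arbitrary, the theorem follows.
\end{proof}

Finally, we reduce the case of many buyers to the case of one. Unit-demand buyers
$1,\dots,n$ arrive in order, with independent valuations $v_i\sim\D_i$. Each
buyer's item values may be correlated arbitrarily. A \emph{sequential item
pricing} offers buyer $i$ each unsold item $j$ at a price $p_{ij}$. Let $\SRev$ be
the supremum of the expected revenues of such pricings.

\begin{theorem}\label{thm:many}
From samples of $\D_1,\dots,\D_n$ one can learn and run a sequential auction, in
which truthful reporting maximizes each buyer's expected utility whatever the
others report, with either of the following guarantees:
\begin{enumerate}
\item[(a)] expected revenue at least $\SRev-\eps$, in time
$(k+1)^n\,2^{O(k^{1/3}\log^2(nk/\eps))}$;
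\item[(b)] expected revenue at least $\SRev/2-\eps$, in time
$2^{O(k^{1/3}\log^2(nk/\eps))}$.
\end{enumerate}
\end{theorem}

\appendix

\section{Open Problems}

\begin{enumerate}
\item Theorem~\ref{thm:disj} reduces agnostic learning of disjunctions to
competing with item pricings. Is there a black-box reduction in the other
direction? Theorem~\ref{thm:main} needs features with small squared error, which
an arbitrary learner need not provide.
\item Can one achieve time $2^{k^{1-\Omega(1)}}$ with only polynomially many
samples?
\item Can the factor $2$ in Theorem~\ref{thm:many}(b) be removed?
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

Consider a distribution over labeled examples $(S,\ell)$, where
$\emptyset\ne S\subseteq[k]$ and $\ell\in\{0,1\}$. For a function
$f:2^{[k]}\to[0,1]$, let $\loss(f)=\E|f(S)-\ell|$. This is the error of predicting
$1$ with probability $f(S)$. The monotone disjunctions are the functions
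$f_J(S)=\I[S\cap J\ne\emptyset]$. Associate with $(S,\ell)$ the unit-demand buyer
who has value $1-\ell/2$ for each item of $S$ and value $0$ for the others. Let
$\D$ be the resulting distribution, and let $\bar v=\E[1-\ell/2]$.

\begin{lemma}\label{lem:disj}
For a truthful auction $\A$, let $f_\A(S)$ be the probability that buyer $(S,1)$
receives an item of $S$. Then
\[\Rev(\A,\D)\le\bar v-\tfrac12\loss(f_\A)\qquad\text{and}\qquad
\SRev(\D)\ge\bar v-\tfrac12\min_J\loss(f_J).\]
Hence an $\eps$-competitive learner has
$\E[\loss(f_\A)]\le\min_J\loss(f_J)+2\eps$.
\end{lemma}

\begin{proof}
Let $f=f_\A(S)$. Buyer $(S,1)$ pays at most $f/2=\frac12-\frac12(1-f)$. Buyer
$(S,0)$ can imitate her and get utility at least $f/2$, so he pays at most
$1-f/2$. This proves the first inequality. The pricing that charges $1/2$ on $J$
and $1$ elsewhere meets both bounds with $f=f_J(S)$.
\end{proof}

We use the randomized form of Gap-ETH~\cite{Dinur}. It states that for some
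constants $c,\gamma>0$, no randomized $2^{o(N)}$-time algorithm distinguishes
satisfiable 3-CNF formulas with $N$ variables and at most $cN$ clauses from those
in which every assignment violates a $\gamma$ fraction of the clauses. The next
proof is the vertex cover reduction of~\cite{GHK}, with attention to instance
size.

\begin{theorem}\label{thm:proper}
Under Gap-ETH there is an $\eps_0>0$ such that no $\eps_0$-competitive learner for
unit-demand valuations both outputs an item pricing and runs in time $2^{o(k)}$.
\end{theorem}

\begin{proof}
The reductions of~\cite{PY} have linear size and preserve constant gaps. So under
Gap-ETH there are constants $\Delta,\alpha>0$ such that no randomized
$2^{o(k)}$-time algorithm estimates, within $\alpha k$, the vertex cover number
$\kappa$ of a $k$-vertex graph of maximum degree $\Delta$. Given such a graph, use
the uniform distribution on the following $N\le(1+\Delta)k$ examples: each edge
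with label $1$, and each single vertex with label $0$. Then $N\loss(f_J)$ is $|J|$
plus the number of edges that $J$ misses. Its minimum over $J$ is $\kappa$.

If $\A$ is an item pricing $p$, then $f_\A=f_J$ for $J=\{j:p_j\le1/2\}$. By
Lemma~\ref{lem:disj} and Markov's inequality, with probability at least $2/3$ the
learned pricing satisfies $\kappa\le N\loss(f_J)\le\kappa+6\eps_0N$. This is a
contradiction for $\eps_0=\alpha/(6+6\Delta)$.
\end{proof}

Learners may be randomized, so the theorem also covers efficiently sampleable
distributions over item pricings. For unrestricted auctions,
Lemma~\ref{lem:disj} gives the following reduction.

\begin{theorem}\label{thm:disj}
An $\eps$-competitive learner for unit-demand valuations yields a
distribution-free agnostic learner for monotone disjunctions on $k$ variables,
with expected excess error $2\eps$ and polynomial overhead in time.
\end{theorem}

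\begin{proof}
Predict $0$ on the empty set, as every $f_J$ does, and learn $\A$ from the other
examples. On input $S$, run $\A$ on buyer $(S,1)$ and predict $1$ if she receives
an item of $S$. If nonempty sets have probability at most $2\eps$, the guarantee
holds trivially, so $O(1/\eps)$ draws per example suffice on average.
\end{proof}

A learner with running time $\mathrm{poly}(k/\eps)$ would therefore make DNF
formulas PAC learnable in polynomial time~\cite{KSS}. This would contradict the
random $K$-SAT assumption of Daniely and Shalev-Shwartz~\cite{DS}.

Our last bound is unconditional. It concerns scaled matroid rank functions, which
are gross substitutes. The use of two valuations that differ on a hidden set
follows~\cite{CDW}.

\begin{theorem}\label{thm:matroid}
Every $\frac1{32}$-competitive learner for distributions over scaled matroid rank
functions makes $2^{\Omega(k)}$ value queries.
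\end{theorem}

\begin{proof}
Assume that $8$ divides $k$, and let $J$ be a uniformly random set of $k/2$ items.
Let $\D_J$ be uniform on
\[v_0(B)=\tfrac1k\min\{|B|,\,k/2\}\qquad\text{and}\qquad
v_J(B)=\tfrac2k\min\{|B|,\ k/2,\ 3k/8+|B\setminus J|\}.\]
These come from a uniform matroid and a truncated partition matroid. At prices
$1/k$ on $J$ and $2/k$ elsewhere, $v_0$ pays $1/2$ and $v_J$ pays $5/8$. So
$\SRev(\D_J)\ge9/16$.

If $v_J(B)\ne2v_0(B)$, then $|B\cap J|>3k/8$ and $|B\setminus J|<k/8$, so
$|B\cap J|>|B|/2+k/8$. For fixed $B$, Hoeffding's bound for sampling without
replacement shows that this has probability at most $\delta=e^{-k/16}$. Let
$\A_0$ be the learner's output when $2v_0$ is substituted for $v_J$. It is
independent of $J$. If the learner makes at most $T$ queries, its output on
$\D_J$ equals $\A_0$ except with probability $T\delta$.

Let $z$ be the expected value of the bundle that $\A_0$ gives to $v_0$. That buyer
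pays at most $z$. By imitating her, $v_J$ gets utility at least $2z-\delta-z$ on
average over $J$, so he pays at most $1-z+\delta$ on average. The learner's
expected revenue is therefore at most $1/2+(T+1)\delta$. This forces
$(T+1)\delta\ge1/32$.
\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The algorithm.} Draw samples $v^1,\dots,v^m$, with $m$ chosen below, and let
\[\Phi(Z)=\frac1m\sum_{i=1}^m\Big(u^+_{P(Z)}(v^i)-U_Z(v^i)\Big).\]
Let $R=(a+1)4^b$. We maximize $\Phi$ over tuples with $0\preceq M,M_o\preceq RI$.
This is the semidefinite program, in variables $Z$ and $(Y^i_o)$, that maximizes
the linear function
\[\frac1m\sum_{i=1}^m\Big(\sum_o(Y^i_o)_{00}\big(v^i(B_o)-(1-\eta)\pi_o\big)-U_Z(v^i)\Big)\]
subject to
\[0\preceq Y^i_o\preceq M_o\preceq RI,\qquad
\sum_oY^i_o\preceq M\preceq RI,\qquad\sum_o(Y^i_o)_{00}\le1
\qquad\text{for all }i,o.\]
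All entries of feasible points are bounded by $R$. The feasible region contains a
ball of radius $1/(8K)$ around the point $M=M_o=I/2$, $Y^i_o=I/(4K)$. The
ellipsoid method~\cite{GLS} thus finds, in time $\mathrm{poly}(m,K,a,b,1/\eta)$, a
feasible $Z$ with $\Phi(Z)$ within $\tau$ of the maximum.

Let $\rho=\tau^2/(12K(a+1)^2)$. Round every entry of every matrix of $Z$ down to a
multiple of $\rho$, and add $(a+2)\rho I$ to each matrix. Call the result $\hat Z$,
and output $\A=\A_{P(\hat Z)}$. Each matrix $X$ is replaced by a matrix $\hat X$
with
\[X+\rho I\preceq\hat X\preceq X+3(a+1)\rho I.\]
Hence $P(\hat Z)\supseteq P(Z)$. Also, for $\psi\in\{0,1\}^a$, the quantity
$F_Z(S,\psi)$ increases by at most
$3(a+1)\rho\,\big(2(a+1)+2Ka/\tau\big)\le\tau$. So $\Phi(\hat Z)$ is at least the
optimum of the program minus $2\tau$.

\emph{The optimum is large.} Fix $L$, and let $w$ attain $\err(L)$. Define $Z^*$ by
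$M=(1,w)(1,w)^\top$ and $M_o=\I[o\in L]\,M$. These matrices are at most $RI$.
Every lottery $x$ supported on $L$ lies in $P(Z^*)$, as witnessed by $Y_o=x_oM$.
So $u^+_{P(Z^*)}\ge u^+_L$.

Fix $(v,t)$. Write $y=y_L(v,t)$, $z=\langle w,\Psi(v,t)\rangle$ and
$e=z-\I[y=0]$. Then
\[F_{Z^*}\big(S(v,t),\Psi(v,t)\big)=(1+\tau)(1-z)^2+(1+1/\tau)\,y\,z^2.\]
If $y=0$, this equals $(1+\tau)e^2$. If $y\ge1$, then $z=e$ and
$(1-e)^2\le1+\tau+(1+1/\tau)e^2$, so it is at most
$1+3\tau+(4+2y)e^2/\tau$. In both cases it is at most
\[\I[y\ge1]+3\tau+\frac4\tau(1+y)e^2.\]
Since $y\ge1$ exactly when $t<u_L(v)$, we have
$\tau\sum_{t\in\T}\I[y\ge1]\le u_L(v)+\tau$. Averaging over $t$ and $v$ gives
$\E[U_{Z^*}(v)]\le\E[u_L(v)]+4\tau+4\,\err(L)/\tau$. Therefore
\[\E[\Phi(\hat Z)]\ge\E[\Phi(Z^*)]-2\tau\ge\eta\,\E[G_L(v)]-6\tau-4\,\err(L)/\tau.\]

\emph{The revenue generalizes.} By Lemmas~\ref{lem:discount} and~\ref{lem:key},
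the average revenue of $\A$ on the sample is at least $\Phi(\hat Z)/\eta-2\eta$.
Its expectation is thus at least $\E[G_L(v)]-8\eta-4\eta^{-3}\err(L)$. The tuple
$\hat Z$ has $(K+1)(a+1)^2$ entries, each a multiple of $\rho$ of absolute value
at most $R+1$. So $\A$ belongs to a fixed family of $N$ auctions, where
$\ln N=\mathrm{poly}(K,a,b,\log(1/\eta))$ does not depend on $m$. Expected
payments lie in $[0,1]$ for every valuation. With
$m=\lceil\ln(2N)/\eta^2\rceil$, Fact~\ref{fact:occam} shows that passing from the
sample to $\D$ loses at most $\eta$ in expectation. We apply that fact to revenue
only, so no concentration of $U_Z$ is needed.

\emph{Running the auction.} The lottery $x$ chosen for a report may be irrational,
but we can sample from it exactly by the method of~\cite{DRY}. It maximizes a
concave quadratic over a semidefinite region in the variables $(Y_o)$. Since all
matrices of $\hat Z$ are at least $\rho I$, that region contains a ball of radius
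$\rho/(2K)$ around $Y_o=\rho I/(2K)$. The objective is strongly concave in $x$, so
a solution within $\tau4^{-j}$ of optimal has its lottery within $2^{-j}$ of $x$.
Such a solution can be found in time polynomial in $j$ and the size of $\hat Z$.

Draw a uniform number in $[0,1]$ one bit at a time, and increase $j$ until its
position among the partial sums of $x$ is determined. Round $j$ is inconclusive
with probability $O(K^22^{-j})$, so the expected time is polynomial. If offer $o$
is drawn, allocate $B_o$ and charge $(1-\eta)\pi_o$. Charge a further $\tau$ if an
independent second draw gives the same offer. The expected payment is exactly
$(1-\eta)\,\pi\cdot x+\tau\|x\|_2^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:d}]
Let $\eta=1/\lceil(13+d)/\eps\rceil$ and $r=\lceil k^{d/(d+1)}\rceil$. By adding
worthless items we may assume $r\ge d$. Let $\mu=(r/(4dk))^d$. Take
$Q(z)=\sum_{i\le g}c_iz^i$ from Fact~\ref{fact:cheb} with $\gamma=\mu/r$ and
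$\zeta^2=\eta^4/(1+K)$. For fixed $d$ we have $r/\mu=O(k^{2d/(d+1)})$, so
$g=O(k^{d/(d+1)}\log(k/\eps))$.

Consider the random walk on $[k]^r$ that starts at a uniform state and, in each
step, resamples a uniformly chosen coordinate. Use the inner product given by the
uniform distribution. The transition operator $W$ is self-adjoint, with
eigenvalues $1-i/r$ for $0\le i\le r$, and only constant functions have eigenvalue
$1$.

Fix $v$, $t$ and $q\in\Gamma^k$. Call a state \emph{marked} if its entries include
a bundle $B$ with $1\le|B|\le d$ and $v(B)-q(B)>t$. Let $\Pi$ be the projection
onto functions that vanish on marked states, and let
\[\sigma=\big\langle\Pi\one,\,Q(\Pi W\Pi)\,\Pi\one\big\rangle
=\sum_{i\le g}c_i\Pr[\text{the first $i+1$ states of the walk are unmarked}].\]
If $y_{L_q}(v,t)=0$, then no state is marked and $\sigma=Q(1)=1$.

Otherwise some bundle $B$ as above exists. Assign to each of its items a separate
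block of $\lfloor r/d\rfloor$ coordinates. A block of a uniform state contains its
item with probability $1-(1-1/k)^{\lfloor r/d\rfloor}\ge r/(4dk)$. So at least a
$\mu$ fraction of the states are marked. A unit vector $f$ that vanishes on them
has $\langle f,\one\rangle^2\le1-\mu$, by Cauchy--Schwarz. Hence
\[0\le\langle f,Wf\rangle\le1-\big(1-\langle f,\one\rangle^2\big)/r\le1-\mu/r.\]
The spectrum of $\Pi W\Pi$ thus lies in $[0,1-\gamma]$, and $|\sigma|\le\zeta$.

It remains to write $\sigma$ as $\langle w,\Psi(v,t)\rangle$ with $\Psi$
independent of $q$. Index the features by pairs $(\omega,q')$. Here $\omega$ is a
possible trajectory with $i\le g$ steps, and $q'$ assigns prices in $\Gamma$ to
the at most $r+i$ items that appear in $\omega$. The feature is $1$ if no state of
$\omega$ is marked under $(v,t,q')$. Its weight is $c_i\Pr[\omega]$ if $q'$ agrees
with $q$, and $0$ otherwise. There are at most
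$(g+1)k^r(rk)^g|\Gamma|^{r+g}$ features, each computable in polynomial time, and
$b=3g$ bounds the weights. We have $\err(L_q)\le(1+K)\zeta^2=\eta^4$ for every
$q$, so \eqref{eq:recipe} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $\eta=1/\lceil14/\eps\rceil$ and $b=1$. Use the features
$\I[t=t'\text{ and }I\subseteq S(v,t)]$ for $t'\in\T$ and $|I|\le g$, with $g$
chosen below. The weights can then be chosen separately at each level $t$.

Fix $q$ and $t$. Let $y=y_{L_q}(v,t)=\sum_j\I[v_j-q_j>t]$ and $\mu=\E[y]$.
Revealing $v_1,\dots,v_k$ in order and using $\Lambda$-dependence gives
\[\Pr[y=0]\le e^{-\mu/\Lambda}\qquad\text{and}\qquad\E[18^y]\le e^{17\Lambda\mu}.\]
If $\mu\ge4\Lambda\ln(1/\eta)$, use zero weights. The error at this level is then
$\Pr[y=0]\le\eta^4$.

Otherwise use the weights $(-1)^{|I|}\,\I[I\subseteq L_q]$. The inner product is
$\sum_{i\le g}(-1)^i\binom yi$. By the Bonferroni inequalities it is within
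$\binom y{g+1}\le2^{-g}3^y$ of $\I[y=0]$. Since $1+y\le2^y$, the error at this
level is at most $4^{-g}\,\E[18^y]\le4^{-g}\eta^{-68\Lambda^2}$. This is at most
$\eta^4$ for some $g=O(\Lambda^2\log(1/\eta))$. There are at most
$\tau^{-1}(K+1)^g$ features, and \eqref{eq:recipe} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Both auctions sell \emph{options}. Let $X$ be the set of available items and let
$c\in\R^k_{\ge0}$. Option $j\in X$ is the right to buy item $j$ for an additional
$c_j$. A buyer has unit demand for options, with values $v'_j=(v_j-c_j)^+$ for
$j\in X$ and $v'_j=0$ otherwise. Let $\D_i^{X,c}$ be the distribution of $v'$ for
buyer $i$; we can sample it using samples of $\D_i$. We serve buyer $i$ with an
auction from Theorem~\ref{thm:unit}, learned for $\D_i^{X,c}$. It awards at most
one option, which is exercised if $j\in X$ and her reported value is at least
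$c_j$. Nothing she is offered depends on her report, so this is truthful.

We need one inequality. Suppose that prices $(p_j)$, offered on a possibly random
set $X^*$ that is independent of $v\sim\D_i$, sell item $j$ with probability
$z_j$. (We may assume that the buyer takes at most one item of positive price.)
Then
\begin{equation}\label{eq:options}
\SRev(\D_i^{X,c})\ge\sum_{j\in X}z_j\,(p_j-c_j)^+ .
\end{equation}
Indeed, offer each option $j\in X\cap X^*$ with $p_j>c_j$ at price $p_j-c_j$. Its
utility is $v_j-p_j$ whenever that number is nonnegative, and is negative
otherwise. So if the buyer would have bought such an item $j$, then option $j$ is
a best choice for her. Averaging over $X^*$ proves~\eqref{eq:options}.

Fix a sequential item pricing $(p_{ij})$. We may assume that each buyer takes at
most one item. Indeed, removing free items that a buyer does not use has the same
effect as withholding them from later buyers. Both arguments below allow the
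benchmark to withhold items in this way, as a function of the history. In (a) we
do so by comparing with the stronger benchmark in which prices may depend on the
set of unsold items.

\emph{Part (a).} Let $\eps'=\eps/(4n)$. Let $V_i^*(X)$ be the supremum of the
revenue that history-dependent item prices can obtain from buyers $i,\dots,n$ when
$X$ is unsold. Then $V_1^*([k])\ge\SRev$. We compute numbers $\hat V_i(X)$ for
$|X|\ge k-i+1$ by backward induction, starting from $\hat V_{n+1}=0$.

In state $(i,X)$, let $X'$ maximize $\hat V_{i+1}$ among $X$ and the sets
$X\setminus\{j\}$. Let $\theta=\hat V_{i+1}(X')$ and
$c_j=\theta-\hat V_{i+1}(X\setminus\{j\})\ge0$. Learn an auction for $\D_i^{X,c}$
with revenue at least $\SRev(\D_i^{X,c})-\eps'$, estimate its revenue within
$\eps'$, and let $\hat V_i(X)$ be $\theta$ plus this estimate. If the buyer
exercises option $j$, the auction continues with $X\setminus\{j\}$. Otherwise it
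continues with $X'$, discarding an item if necessary. There are at most
$n(k+1)^n$ states. By the amplification in Section~\ref{sec:prelim}, all learning
and estimation steps succeed together with probability at least $1-\eps'$. Assume
that they do.

In every outcome, the exercise payment plus $\hat V_{i+1}$ of the next state equals
$\theta$. By induction, our expected revenue from state $(i,X)$ is at least
$\hat V_i(X)-(n-i+1)\eps'$. Next consider any prices $(p_j)$ on $X$, with sale
probabilities $z_j$. By~\eqref{eq:options},
\begin{align*}
\hat V_i(X)&\ge\theta+\sum_{j\in X}z_j(p_j-c_j)-2\eps'\\
&\ge\sum_{j\in X}z_j\big(p_j+\hat V_{i+1}(X\setminus\{j\})\big)
+\Big(1-\sum_{j\in X}z_j\Big)\hat V_{i+1}(X)-2\eps'.
\end{align*}
Taking the supremum over prices and inducting gives
$\hat V_i(X)\ge V^*_i(X)-2(n-i+1)\eps'$. So we lose at most $3n\eps'$. Since
$\SRev\le n$, the failure event costs at most $n\eps'$ more.

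\emph{Part (b).} For $c\in[0,1]^k$, define an auction $\mathcal B(c)$ as follows.
It stores an independent batch of samples for each buyer. When buyer $i$ arrives
and the set $X_i$ is unsold, it uses her batch to learn an auction for
$\D_i^{X_i,c}$ with accuracy $\eps/(2n)$, and runs it. The set $X_i$ is independent
of her batch and her valuation. Let $R(c)$ be the expected revenue of
$\mathcal B(c)$ and let $\sigma_j(c)$ be the probability that it sells item $j$,
both averaged over the stored samples as well.

Let $z_{ij}$ be the probability that the benchmark sells item $j$ to buyer $i$,
and let $R_j=\sum_iz_{ij}p_{ij}$. Then $\sum_iz_{ij}\le1$ and $R_j\le1$. We add
the exercise payments to the option payments, and use~\eqref{eq:options} together
with $\Pr[j\in X_i]\ge1-\sigma_j(c)$:
\begin{align*}
R(c)+\frac\eps2&\ge\sum_j\Big(c_j\sigma_j(c)+(1-\sigma_j(c))\sum_iz_{ij}(p_{ij}-c_j)^+\Big)\\
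&\ge\sum_j\Big(c_j\sigma_j(c)+(1-\sigma_j(c))(R_j-c_j)\Big)
=\frac12\sum_jR_j+\sum_j\Big(c_j-\frac{R_j}2\Big)\big(2\sigma_j(c)-1\big).
\end{align*}

We control the last sum without knowing the $R_j$. Let $T=\lceil2k/\eps\rceil^2$
and $c^1=0$. In round $\ell=1,\dots,T$, simulate $\mathcal B(c^\ell)$ with fresh
batches and fresh buyers. Let $s_j^\ell=1$ if item $j$ sells and $s_j^\ell=-1$
otherwise. Let $c_j^{\ell+1}$ be $c_j^\ell+s_j^\ell/\sqrt T$, clipped to $[0,1]$.
This is online gradient ascent~\cite{Zink}. Clipping does not increase the
distance to $R_j/2$, so
\[\big(c_j^{\ell+1}-R_j/2\big)^2\le\big(c_j^\ell-R_j/2\big)^2
+\frac2{\sqrt T}\big(c_j^\ell-R_j/2\big)s_j^\ell+\frac1T.\]
Summing over $\ell$ gives $\sum_\ell(c_j^\ell-R_j/2)s_j^\ell\ge-\sqrt T$. Since
$\E[s_j^\ell\mid c^\ell]=2\sigma_j(c^\ell)-1$, a uniformly random round $\ell$
satisfies
\[\E[R(c^\ell)]\ge\frac12\sum_jR_j-\frac k{\sqrt T}-\frac\eps2\ge\frac12\sum_jR_j-\eps.\]
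We output $\mathcal B(c^\ell)$ with fresh batches. The algorithm does not depend
on the benchmark pricing, so its expected revenue is at least $\SRev/2-\eps$.
\end{proof}

\end{document}
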